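# RESONANCE IN NON-STATIONARY BLOCK TWO-STAGE METHODS FOR SINGULAR SYSTEMS AND MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage Block-Jacobi method for a Markov chain, without overlap or damping, can diverge when the number of inner iterations varies, although it converges for every fixed choice. It is shown that such failures are resonances. Let the chain be irreducible and the splittings regular, and suppose that the graph of at least one inner iteration matrix has a cycle. For each block $\ell$ with a cycle, let $h_\ell$ be the greatest common divisor of the cycle lengths, and let $\theta_\ell<\infty$ be the average number of inner iterations. Divergence is possible only if all the quotients $h_\ell/\theta_\ell$ are integer multiples of one real number $\tau\ge2$. In particular, the method converges if one such block averages more than $h_\ell/2$ inner iterations, and this bound is sharp. For two or more blocks with all $\theta_\ell\ge3/2$, every resonance is realized by a divergent example. The convergence theorem is proved in a form that covers reducible M–matrices with property c and weak regular inner splittings.

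**Key words.** Singular M–matrices, two-stage methods, non-stationary methods, Markov chains, products of stochastic matrices, truncated variation.

**AMS(MOS) subject classification.** 65F10, 65C40, 15B51.

## 1. Introduction

Consider a consistent linear system

$$Ax=b, \tag{1}$$

where $A$ is a singular $n\times n$ M–matrix with *property c*, i.e., $A=s(I-B)$ for some $s>0$ and some $B\ge O$ whose powers converge; see [1]. The main example is $A=I-B$, $b=0$, with $B$ the column stochastic transition matrix of a Markov chain.

Partition the unknowns into $r$ disjoint blocks. Throughout the paper, $A=M-N$ is a regular splitting with $M=\mathrm{Diag}(M_1,\ldots,M_r)$, and the splittings $M_\ell=F_\ell-G_\ell$ are weak regular. The Block-Jacobi splitting is the case in which the $M_\ell$ are the diagonal blocks of $A$. Writing $x^{(\ell)}$ for the $\ell$th block of $x$, the method is the following.

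ALGORITHM 1. (NON-STATIONARY BLOCK TWO-STAGE). Choose $x_0$ and integers $q(\ell,i)\ge1$, called the *counts*.

For $i=1,2,\ldots$

  For $\ell=1$ to $r$

    $y_0=x_{i-1}^{(\ell)}$

    For $j=1$ to $q(\ell,i)$, solve $F_\ell y_j=G_\ell y_{j-1}+(Nx_{i-1}+b)^{(\ell)}$

    $x_i^{(\ell)}=y_{q(\ell,i)}$.

Put $F=\mathrm{Diag}(F_\ell)$, $G=\mathrm{Diag}(G_\ell)$, $H=F^{-1}G$ and $K=F^{-1}N$, and let $E_\ell$ be the coordinate projection onto block $\ell$. If $x^*$ solves (1), the errors $e_i=x_i-x^*$ satisfy $e_i=T^{(i)}e_{i-1}$, where

$$T^{(i)}=\sum_{\ell=1}^rE_\ell\Big[H^{q(\ell,i)}+\sum_{j=0}^{q(\ell,i)-1}H^jK\Big]. \tag{2}$$

We say that the algorithm *converges* if $x_i$ tends to a solution of (1) for every $x_0$.

For nonsingular M–matrices, all counts give convergence [4]. In the singular case, Bru, Elsner and Neumann [3] analyzed inner-outer iterations by means of paracontracting matrices. Migallón, Penadés and Szyld [11] proved two results for Algorithm 1. If the counts do not depend on $i$, it converges provided that $H$ has a positive diagonal or the outer step is damped. If the counts vary and are bounded, it converges provided that, in one matrix norm,

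$$\|T^{(i)}(I-T^{(i)})(I-T^{(i)})^{\#}\|<1,\qquad i=1,2,\ldots, \tag{3}$$

where $\#$ denotes the group inverse. These two results suggest a question. *Can the variation of the counts by itself destroy convergence, and if so, for which distributions of work among the blocks?*

Related convergence results use damping [5], a positive diagonal entry [9], or an aperiodic subgraph common to all the factors of a matrix product [12]. None of these need be present in (2). The general theorem of Wolfowitz [14] involves all finite products of the given matrices, and deciding whether all products of given stochastic matrices reach consensus is NP-hard [2]. We know of no earlier criterion in terms of the average counts.

The answer to the first part of the question is yes. In Section 4 we give a chain with four states for which all fixed counts give convergence, while the counts $1,2,1,2,\ldots$ do not.

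For the second part, let $h_\ell$ be the greatest common divisor of the lengths of the relevant cycles in the graph of $F_\ell^{-1}G_\ell$, and let $\theta_\ell$ be the average count in block $\ell$. Assume that such cycles exist and that the averages are finite. Our main result, Theorem 3.5, says that divergence forces the numbers $h_\ell/\theta_\ell$ to be integer multiples of one real number $\tau\ge2$. Thus every block with a cycle must be slow, $\theta_\ell\le h_\ell/2$, and the speeds of these blocks must be locked in one of finitely many rational proportions. No norm condition, positive diagonal or damping is assumed, and the counts need not be bounded.

The proof counts the oscillations of the error and shows that, in the limit, none is lost in passing from one unknown to another. The idea of counting oscillations is familiar from parabolic equations [10], and that of a nonincreasing variation from difference schemes [7]. The functional we use is the upward truncated variation of Łochowski [8].

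Section 2 contains the definitions and tools, and Section 3 the convergence theory. In Section 4 we turn to Markov chains and prove a converse.

## 2. Notation and Preliminaries

We write $\mathbf 1$ for the vector of ones, $\rho(\cdot)$ for the spectral radius, and $\mathcal N(\cdot)$ for the null space. The principal submatrix of $P$ on an index set $X$ is $P_X$. A splitting $A=M-N$ is *regular* if $M^{-1}\ge O$ and $N\ge O$, and *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$. Our assumptions give $H\ge O$, $K\ge O$ and $\rho(H)<1$; see [1]. The following is Theorem 3.1 of [11], together with equation (13) there.

THEOREM 2.1. *For all counts, $\rho(T^{(i)})=1$, the eigenvalue $1$ of $T^{(i)}$ has index one, and $\mathcal N(I-T^{(i)})=\mathcal N(A)$.*

In particular this holds for $P=H+K=I-F^{-1}A$, which is (2) with all counts equal to one.

We use a directed graph on $\{1,\ldots,n\}$ with two kinds of arcs. There is an *inner arc* from $u$ to $v$, of weight $H_{uv}$, if $H_{uv}>0$. There is an *outer arc*, of weight $K_{uv}$, if $K_{uv}>0$. Both may be present. An *inner cycle* is a simple cycle of inner arcs, a loop having length one. It lies in a single block.

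A strongly connected component $\mathcal B$ is a *basic class* if $\rho(P_{\mathcal B})=1$. Since $\rho(H)<1$, it contains an outer arc. By Rothblum's theorem [13], the index of the spectral radius of a nonnegative matrix is the largest number of basic classes met by one path. Hence, by Theorem 2.1,

$$\text{no path joins two different basic classes.} \tag{4}$$

For a basic class $\mathcal B$, let $\mathcal L=\mathcal L(\mathcal B)$ be the set of blocks that contain an inner cycle lying in $\mathcal B$. For $\ell\in\mathcal L$, the *inner period* $h_\ell$ is the greatest common divisor of the lengths of these cycles in block $\ell$.

DEFINITION 2.2. *Let $\mathcal L\ne\emptyset$, and for $i\ge0$, $m\ge1$ put*

$$\mu(i,m)=\Big(\frac1m\sum_{j=i+1}^{i+m}q(\ell,j)\Big)_{\ell\in\mathcal L}.$$

*A* mean *of the counts on $\mathcal L$ is a finite limit of a sequence $\mu(i_k,m_k)$ with $m_k\to\infty$. A vector $\theta\in[1,\infty)^{\mathcal L}$ is* resonant *if there is a real $\tau\ge2$ such that*

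$$h_\ell/\theta_\ell\in\{\tau,2\tau,3\tau,\ldots\}\qquad\text{for all }\ell\in\mathcal L. \tag{5}$$

Discarding finitely many outer steps does not change the means. At least one mean exists if the counts are *bounded on average*, i.e., if $\sum_{i=1}^mq(\ell,i)=O(m)$ for every $\ell$.

LEMMA 2.3. *The set $\Lambda$ of resonant vectors is a finite, possibly empty, union of disjoint compact segments. Each segment lies on a ray from the origin, and may be a single point.*

*Proof.* If $h_\ell/\theta_\ell=k_\ell\tau$, then $1\le k_\ell\le h_\ell/2$, so finitely many integer vectors $(k_\ell)$ occur. Each contributes the points $(h_\ell/(k_\ell\tau))_{\ell\in\mathcal L}$ with $2\le\tau\le\min_\ell h_\ell/k_\ell$. They form a segment that begins where its ray enters $[1,\infty)^{\mathcal L}$. Two such segments are nested or disjoint, and we keep the maximal ones. □

For example, for the inner periods $(4,6)$, the set $\Lambda$ consists of the segment from $(1,\frac32)$ to $(2,3)$, the segment from $(\frac43,1)$ to $(2,\frac32)$, and the points $(1,1)$, $(2,1)$ and $(1,3)$.

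We need two measures of the oscillation of a real sequence $\phi$. A *system of pairs* in an integer interval $[s,t]$ is a possibly empty list of integers

$$s\le p_1<p_1'\le p_2<p_2'\le\cdots\le p_k<p_k'\le t.$$

The *number of rises* $R(\phi;s,t)$ is the largest $k$ for which there is such a system with $\phi(p_j)=0$ and $\phi(p_j')=1$ for all $j$. For $\delta>0$, the *upward truncated variation* [8] is

$$V_\delta(\phi;s,t)=\max\sum_{j=1}^k\big(\phi(p_j')-\phi(p_j)-\delta\big),$$

where the maximum is over all systems of pairs in $[s,t]$. Neither quantity decreases when the interval is enlarged.

LEMMA 2.4. *Let $s\le t\le t'$.*

*(a) $V_\delta(\phi;s,t)$ is convex and continuous in $\phi$. If $f$ is nondecreasing and integer valued, then $V_\delta(\phi\circ f;s,t)\le V_\delta(\phi;f(s),f(t))$.*

*(b) $0\le V_\delta(\phi;s,t')-V_\delta(\phi;s,t)-V_\delta(\phi;t,t')\le\phi(t)-\min_{[s,t]}\phi$.*

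*(c) If $\phi(t)=0$, then $R(\phi;s,t')=R(\phi;s,t)+R(\phi;t,t')$.*

*(d) If $0\le\phi\le1$ on $[s,t]$, then $V_\delta(\phi;s,t)=(1-\delta)R(\phi;s,t)$ for all $\delta<1$ close enough to $1$.*

*Proof.* (a) $V_\delta$ is a maximum of finitely many affine functions of $\phi$. For the inequality, apply $f$ to a system of pairs and delete the pairs that collapse, each of which contributed $-\delta$.

(b), (c) Systems in $[s,t]$ and $[t,t']$ can be concatenated. Conversely, a system in $[s,t']$ has at most one pair with $p_j<t<p_j'$. Replacing this $p_j$ by $t$ splits the system in two and lowers the sum by $\phi(t)-\phi(p_j)$. If $\phi(t)=0$, a rise remains a rise.

(d) Take $\delta$ larger than each difference $\phi(p')-\phi(p)$ on $[s,t]$ that is less than $1$. Then only rises contribute positively. □

## 3. Resonance and Convergence of Non-stationary Methods

We first study the recurrence $e_i=T^{(i)}e_{i-1}$, with $T^{(i)}$ given by (2), in a special case. Up to and including Theorem 3.4 we assume that

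$$H,K\ge O,\quad H\text{ is block diagonal},\quad K\ne O,\quad P=H+K\text{ is irreducible},\quad P\mathbf 1=\mathbf 1. \tag{6}$$

We also assume that the set $\mathcal L$ of blocks with an inner cycle is nonempty, and that the counts have a mean on $\mathcal L$. If $\ell\notin\mathcal L$, then $E_\ell H^n=O$. We therefore replace $q(\ell,i)$ by $\min\{q(\ell,i),n\}$ for these $\ell$, which does not change (2).

Each block has its own clock, $S_\ell(i)=\sum_{j=1}^iq(\ell,j)$. For a vertex $u$ of block $\ell$ write $S_u=S_\ell$. Let $z_u(s)$ be the error in component $u$ after this block has performed $s$ inner iterations in total, so that $z_u(S_u(i))=(e_i)_u$. For an arc $a:u\to v$, of weight $w_a$, and for $S_u(i-1)<s\le S_u(i)$, put

$$f_a(s)=\begin{cases}s-1&\text{if $a$ is inner},\\ S_v(i-1)&\text{if $a$ is outer}.\end{cases}$$

The inner step of the algorithm then reads

$$z_u(s)=\sum_{a:u\to v}w_a\,z_v(f_a(s)),\qquad s\ge1. \tag{7}$$

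The sum is over all arcs leaving $u$, and their weights add up to one. Each $f_a$ is nondecreasing, and

$$S_v(i-1)\le f_a(S_u(i))\le S_v(i). \tag{8}$$

To *follow* a path from time $s$ means to apply the maps $f_a$ of its arcs successively to $s$.

Let $\alpha_i$ and $\beta_i$ be the smallest and largest entries of $e_i$. By (7),

$$\alpha_i\le z_u(s)\le\beta_i\qquad\text{for }s\ge S_u(i). \tag{9}$$

Thus $\alpha_i$ is nondecreasing and $\beta_i$ is nonincreasing. Either $e_i$ tends to a multiple of $\mathbf 1$, or $\lim\alpha_i<\lim\beta_i$. In the second case we say that the error *oscillates*.

Our first lemma uses the classical positive column argument; cf. [9].

LEMMA 3.1. *Suppose that the error oscillates. If block $\ell$ contains an inner cycle of length $c$, then $q(\ell,i)<c$ for all large $i$.*

*Proof.* Call step $i$ *long* if some block $\ell$ contains an inner cycle of length $c\le q(\ell,i)$. Let $w$ be the smallest weight of an arc. We claim that if step $i$ is long and all counts in steps $i+1,\ldots,i+2n$ are at most $Q$, then

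$$\beta_{i+2n}-\alpha_{i+2n}\le(1-\eta)(\beta_{i-1}-\alpha_{i-1}),\qquad\eta=w^{2n(Q+1)}. \tag{10}$$

Let $u$ lie on the cycle. By (6), there is a path of $p<n$ inner arcs from $u$ to the tail of an outer arc. Let $v$ be the head of that arc.

Start at any vertex $u'$ at time $S_{u'}(i+2n)$, and follow a path of fewer than $n$ arcs to $u$. By (8), the time $s$ of arrival satisfies $S_\ell(i)+n<s\le S_\ell(i)+2nQ$. Let $j\ge1$ be least with $s-jc-p\le S_\ell(i)$. Then

$$s-jc-p>S_\ell(i)-c\ge S_\ell(i-1).$$

So if we follow the cycle $j$ times, then the inner path, and then the outer arc, we reach $v$ at time $S_v(i-1)$. At most $2n(Q+1)$ arcs have been used. Applying (7) and (9) along this path gives

$$\beta_{i-1}-(e_{i+2n})_{u'}\ge\eta\big(\beta_{i-1}-(e_{i-1})_v\big),\qquad (e_{i+2n})_{u'}-\alpha_{i-1}\ge\eta\big((e_{i-1})_v-\alpha_{i-1}\big).$$

Since $v$ does not depend on $u'$, (10) follows.

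Because a mean exists, there are intervals of $m_k\to\infty$ outer steps whose counts add up to $O(m_k)$. Cut the second half of each into runs of $2n$ steps. By averaging, there is a $Q\ge n$ such that arbitrarily late runs of $2n$ steps have all counts at most $Q$.

Suppose that infinitely many steps are long. A step that is not long has all counts at most $n$. Hence the last long step before any of these runs satisfies the hypothesis of (10). Then (10) holds infinitely often with the same $\eta$, and $\beta_i-\alpha_i\to0$, a contradiction. □

For the next two lemmas, suppose that the error oscillates. By Lemma 3.1, after discarding finitely many steps, all counts are at most $n$. Since (7) is invariant under affine changes of the values, we may also assume that $\alpha_i\to0$ and $\beta_i\to1$.

Every sequence $i_k\to\infty$ has a subsequence along which the limits

$$\bar q(\ell,i)=\lim_kq(\ell,i_k+i),\qquad\bar z_u(s)=\lim_kz_u(S_u(i_k)+s)$$

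exist for all $\ell$, $u$ and all $i,s\in\mathbb Z$. We call $(\bar q,\bar z)$ a *limit trajectory*. Define its clocks by $\bar S_\ell(0)=0$ and $\bar S_\ell(i)-\bar S_\ell(i-1)=\bar q(\ell,i)$, and define the maps $\bar f_a$ from these clocks as before.

Then (7) and (8) hold on all of $\mathbb Z$, and $0\le\bar z_u\le1$. It follows from (7) that, for every arc $a:u\to v$,

$$\bar z_u(s)\in\{0,1\}\quad\Longrightarrow\quad\bar z_v(\bar f_a(s))=\bar z_u(s). \tag{11}$$

For each $i$, the numbers $\bar z_u(\bar S_u(i))$ have minimum $0$ and maximum $1$. By (8), (11) and irreducibility, every $\bar z_u$ therefore takes both values $0$ and $1$ at arbitrarily large times. Also, since $\bar f_a$ is nondecreasing, (11) gives

$$R(\bar z_u;s,t)\le R(\bar z_v;\bar f_a(s),\bar f_a(t)). \tag{12}$$

The central step is to show that no rise is lost along an arc.

LEMMA 3.2. *In every limit trajectory, equality holds in (12) for every arc $a:u\to v$ and all $s\le t$ with $\bar z_u(s)=\bar z_u(t)=0$.*

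*Proof.* For $\delta>0$ and $1\le s\le t$, define on the original trajectory

$$D_u(s,t)=\sum_{a:u\to v}w_aV_\delta(z_v;f_a(s),f_a(t))-V_\delta(z_u;s,t).$$

By (7) and Lemma 2.4 (a), $D_u\ge0$. By Lemma 2.4 (b), for $s\le t\le t'$,

$$D_u(s,t')\ge D_u(s,t)+D_u(t,t')-\Big(z_u(t)-\min_{[s,t]}z_u\Big). \tag{13}$$

We next bound $D_u$ from above. Let $\Delta=\beta_0-\alpha_0$. Fix $1\le i\le j$, and let $W$ be the vector with entries $W_v=V_\delta(z_v;S_v(i),S_v(j))$. The counts are at most $n$, so (8) and Lemma 2.4 (b) give

$$V_\delta\big(z_v;f_a(S_u(i)),f_a(S_u(j))\big)\le V_\delta(z_v;S_v(i-1),S_v(j))\le W_v+(n+1)\Delta.$$

Hence $D_u(S_u(i),S_u(j))\le(PW-W)_u+(n+1)\Delta$. Let $\pi>0$ satisfy $\pi^TP=\pi^T$ and $\pi^T\mathbf 1=1$. Multiply by $\pi_u$ and sum over $u$. The terms containing $W$ cancel, and all $D_u$ are nonnegative, so

$$D_u(S_u(i),S_u(j))\le(n+1)\Delta/\pi_u\qquad\text{for all }u\text{ and }1\le i\le j. \tag{14}$$

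Now suppose that $\bar z_u(s)=\bar z_u(t)=0$ and that (12) is strict for some arc leaving $u$. Choose $\delta<1$ so that Lemma 2.4 (d) applies to $\bar z_u$ on $[s,t]$ and to $\bar z_v$ on $[\bar f_a(s),\bar f_a(t)]$ for every arc $a:u\to v$.

Put $s_k=S_u(i_k)+s$ and $t_k=S_u(i_k)+t$. Since the counts are integers, $f_a(s_k)=S_v(i_k)+\bar f_a(s)$ for large $k$, and likewise for $t_k$. By continuity and (12),

$$D_u(s_k,t_k)\longrightarrow\varepsilon:=(1-\delta)\sum_{a:u\to v}w_a\Big[R(\bar z_v;\bar f_a(s),\bar f_a(t))-R(\bar z_u;s,t)\Big]>0.$$

Moreover $z_u(s_k)\to0$ and $z_u(t_k)\to0$.

Fix $i\ge1$ with $\alpha_i\ge-\varepsilon/16$. For any $p$, choose $p$ disjoint intervals $[s_k,t_k]$ to the right of $S_u(i)$, each with $D_u(s_k,t_k)\ge\varepsilon/2$ and with $z_u\le\varepsilon/16$ at both ends. Choose $j$ with $S_u(j)$ to the right of all of them. Cut $[S_u(i),S_u(j)]$ at the $2p$ endpoints. By (9), each use of (13) costs at most $\varepsilon/8$. Therefore

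$$D_u(S_u(i),S_u(j))\ge p\varepsilon/2-2p\varepsilon/8=p\varepsilon/4.$$

For large $p$ this contradicts (14). □

We can now compare the clocks of different blocks by counting rises.

LEMMA 3.3. *For every limit trajectory there are integers $1\le k_\ell\le h_\ell/2$, $\ell\in\mathcal L$, and numbers $0\le\nu(m)\le(m+1)/2$ such that*

$$\Big|\frac{k_\ell}{h_\ell}\,\bar S_\ell(m)-\nu(m)\Big|\le n^2+n,\qquad\ell\in\mathcal L,\quad m\ge1.$$

*Proof.* Let $\nu_u(m)=R(\bar z_u;0,\bar S_u(m))$. For an arc $u\to v$, (8) and (12) give

$$\nu_u(m)\le R(\bar z_v;-n,\bar S_v(m))\le\nu_v(m)+n.$$

By irreducibility, $|\nu_u(m)-\nu_v(m)|\le n^2$ for all $u$ and $v$.

Fix an outer arc $a$, with tail $u_0$, and put $\nu=\nu_{u_0}$. On $[0,\bar S_{u_0}(m)]$ the map $\bar f_a$ takes only $m+1$ values. By (11) and monotonicity, it sends the $2\nu(m)$ endpoints of a maximal system of rises to distinct points. Thus $\nu(m)\le(m+1)/2$.

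Let $u$ lie on an inner cycle of length $c$ in block $\ell$, and abbreviate $R(\bar z_u;s,t)$ to $R(s,t)$. Following the cycle maps $s$ to $s-c$. If $s\le t$ are zeros of $\bar z_u$, then so are $s-c$ and $t-c$, by (11). Lemma 3.2, applied to each arc of the cycle, gives $R(s,t)=R(s-c,t-c)$. On the other hand, by Lemma 2.4 (c),

$$R(s-c,s)+R(s,t)=R(s-c,t)=R(s-c,t-c)+R(t-c,t).$$

Hence $\kappa=R(t-c,t)$ is the same for all zeros $t$ of $\bar z_u$.

The zeros are unbounded above and closed under subtraction of $c$. So they include a whole residue class modulo $c$, and there are exactly $\kappa$ rises between consecutive members of this class. We have $\kappa\le c/2$, and $\kappa\ge1$ because $\bar z_u$ takes the value $1$. An interval of length $S$ contains at least $S/c-2$ of these periods and is covered by at most $S/c+2$ of them. Thus $|\nu_u(m)-\kappa\bar S_\ell(m)/c|\le2\kappa\le n$, and

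$$|\nu(m)-(\kappa/c)\bar S_\ell(m)|\le n^2+n.$$

Letting $m\to\infty$, we see that $\lambda=\kappa/c=\lim\nu(m)/\bar S_\ell(m)$ is the same for all inner cycles of block $\ell$. The product of $\lambda$ with each cycle length is an integer. Since $h_\ell$ is an integer combination of these lengths, $k_\ell=\lambda h_\ell$ is an integer. Finally, $0<\lambda\le1/2$. □

THEOREM 3.4. *Assume (6), let $\mathcal L\ne\emptyset$, and let the counts have a mean on $\mathcal L$. If $e_i$ does not tend to a multiple of $\mathbf 1$, then all means on $\mathcal L$ are resonant, and any two of them are proportional.*

*Proof.* We make the normalizations that follow Lemma 3.1, and measure distances in the maximum norm. Let $X_m\subset[1,n]^{\mathcal L}$ be the nonempty finite set of vectors that equal $\mu(i,m)$ for infinitely many $i$. Each $\mu\in X_m$ is $(\bar S_\ell(m)/m)_{\ell\in\mathcal L}$ for some limit trajectory. By Lemma 3.3,

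$$|k_\ell\mu_\ell/h_\ell-\omega|\le(n^2+n)/m,\qquad\ell\in\mathcal L,$$

for some integers $1\le k_\ell\le h_\ell/2$ and some $0\le\omega\le(m+1)/(2m)$.

Consequently, every accumulation point $\theta$ of a sequence $\mu^{(m)}\in X_m$ has the form $\theta_\ell=\omega h_\ell/k_\ell$ with $0<\omega\le1/2$. It is resonant, with $\tau=1/\omega$. By compactness, $\Lambda\ne\emptyset$, and for each $\varepsilon>0$ the set $X_m$ lies within $\varepsilon$ of $\Lambda$ for all large $m$.

Take $\varepsilon$ so small that distinct segments in Lemma 2.3 are more than $3\varepsilon$ apart. Fix $m\ge n/\varepsilon$ with $X_m$ within $\varepsilon$ of $\Lambda$. For all large $i$ we have $\mu(i,m)\in X_m$ and

$$\|\mu(i+1,m)-\mu(i,m)\|\le n/m\le\varepsilon.$$

Hence all these vectors lie within $\varepsilon$ of the same segment.

Apart from a bounded number of steps, every interval of outer steps is a disjoint union of such intervals of length $m$. The closed $\varepsilon$-neighborhood of a segment is convex, so it contains all the means. Now let $\varepsilon\to0$. Since there are finitely many segments, one of them contains all the means. □

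We now drop (6) and return to the setting of Section 1.

THEOREM 3.5. *Let $A$ be a singular M–matrix with property c. Let $A=M-N$ be a regular splitting with $M$ block diagonal, and let the splittings $M_\ell=F_\ell-G_\ell$ be weak regular. Suppose that, for every basic class $\mathcal B$, the set $\mathcal L=\mathcal L(\mathcal B)$ is nonempty and one of the following holds.*

*(a) The counts have a mean on $\mathcal L$ that is not resonant.*

*(b) The counts have two means on $\mathcal L$ that are not proportional.*

*(c) The counts have a mean on $\mathcal L$, and some block $\ell$ contains an inner cycle of $\mathcal B$, of length $c$, such that $q(\ell,i)\ge c$ for infinitely many $i$.*

*Then Algorithm 1 converges to a solution of the consistent system (1) for every $x_0$.*

*Proof.* Let $\mathcal D$ be the set of vertices with no path to a basic class. Let $\mathcal U$ be the set of vertices that are neither in $\mathcal D$ nor in a basic class. No arc leaves $\mathcal D$, and by (4) every arc leaving a basic class ends in $\mathcal D$. So $H$, $K$ and all $T^{(i)}$ are block triangular with respect to $\mathcal U$, the basic classes, and $\mathcal D$. For each of these sets $X$, the matrix $T_X^{(i)}$ is given by (2) with $H_X$ and $K_X$. Since $\rho(H)<1$, the matrices $T^{(i)}$ are uniformly bounded.

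Let $X$ be $\mathcal D$ or $\mathcal U$, if nonempty. Then $\rho(P_X)<1$, so $P_Xg\le\gamma g$ for some $g>0$ and $\gamma\in(0,1)$. The vectors $y_0=g$, $y_j=H_Xy_{j-1}+K_Xg$ satisfy $y_j\le\gamma g$ for $j\ge1$, by induction. Thus $T_X^{(i)}g\le\gamma g$, and all $T_X^{(i)}$ have norm at most $\gamma$ in one weighted maximum norm. In particular, $(e_i)_{\mathcal D}\to0$ geometrically.

Let $\mathcal B$ be a basic class. After a diagonal scaling by the Perron vector of $P_{\mathcal B}$, the matrices $H_{\mathcal B}$ and $K_{\mathcal B}$ satisfy (6), and the $T_{\mathcal B}^{(i)}$ are row stochastic. We have

$$(e_i)_{\mathcal B}=\sum_{j=0}^iT_{\mathcal B}^{(i)}\cdots T_{\mathcal B}^{(j+1)}d_j,$$

where $d_0=(e_0)_{\mathcal B}$ and $d_j$, $j\ge1$, is the contribution of $(e_{j-1})_{\mathcal D}$ at step $j$. Thus $\sum_j\|d_j\|_\infty<\infty$.

Conditions (a)–(c) survive the removal of finitely many steps. By Theorem 3.4, or by Lemma 3.1 in case (c), the $j$th term of the sum tends to a multiple of $\mathbf 1$ as $i\to\infty$. Its norm is at most $\|d_j\|_\infty$. By dominated convergence, $(e_i)_{\mathcal B}$ tends to a fixed vector of $P_{\mathcal B}$.

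Let $e^*$ be zero on $\mathcal D$ and equal to these limits on the basic classes. Since $I-P_{\mathcal U}$ is nonsingular, $e^*$ can be completed on $\mathcal U$ so that $Pe^*=e^*$. Then $Ae^*=0$ and $T^{(i)}e^*=e^*$. Therefore

$$(e_i-e^*)_{\mathcal U}=T_{\mathcal U}^{(i)}(e_{i-1}-e^*)_{\mathcal U}+o(1).$$

The contraction on $\mathcal U$ gives $e_i\to e^*$, and $x^*+e^*$ solves (1). □

The following consequence involves one block per basic class. It also gives a simple test for the hypothesis (3) of [11].

COROLLARY 3.6. *Let $A$ and the splittings be as in Theorem 3.5, and let the counts be bounded on average. Suppose that for every basic class $\mathcal B$ there is a block $\ell\in\mathcal L(\mathcal B)$ with*

$$\limsup_{m\to\infty}\frac1m\sum_{i=1}^mq(\ell,i)>\frac{h_\ell}2. \tag{15}$$

*Then Algorithm 1 converges. If, moreover, the counts are bounded and these blocks satisfy $q(\ell,i)>h_\ell/2$ for all $i$, then (3) holds in some norm.*

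*Proof.* By (15) there is a mean with $0<h_\ell/\theta_\ell<2$, and it is not resonant.

Under the additional hypotheses, there are finitely many matrices $T^{(i)}$, and the first part applies to every sequence formed from them. So all infinite left products of the maps they induce on $\mathbb R^n/\mathcal N(A)$ tend to zero. A finite family with this property has joint spectral radius less than one [6]. Hence there is a norm $\|\cdot\|_*$ on the quotient in which all these maps have norm at most some $\gamma<1$.

The matrix $Q_i=T^{(i)}(I-T^{(i)})(I-T^{(i)})^\#$ vanishes on $\mathcal N(A)$ and differs from $T^{(i)}$ by a projection onto $\mathcal N(A)$. Writing $[x]$ for the coset of $x$, we get $\|[Q_ix]\|_*\le\gamma\|[x]\|_*$ and $\|Q_ix\|_\infty\le C\|[x]\|_*$ for some constant $C$. Then (3) holds in the operator norm induced by $\|[x]\|_*+\varepsilon\|x\|_\infty$, whenever $\varepsilon>0$ and $\gamma+\varepsilon C<1$. □

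Condition (15) is automatic when $h_\ell=1$. Even then, some restriction on the growth of the counts is needed.

EXAMPLE 1. Let $A=I-B$ with $B=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Take two blocks with $M_\ell=1$, $F_\ell=2$ and $G_\ell=1$, so that $h_1=h_2=1$. If $q(\ell,i)=i+1$, then $T^{(i)}$ multiplies $(1,-1)^T$ by $-(1-2^{-i})$. Since $\prod_i(1-2^{-i})>0$, the algorithm does not converge.

We close the section with a remark on random counts. Suppose that the vectors $(q(\ell,i))_{\ell\in\mathcal L}$ are independent and identically distributed, and take two nonproportional values with positive probability. Almost surely each of these values occurs in arbitrarily long runs, so both are means and condition (b) of Theorem 3.5 holds.

## 4. Application to finite Markov chains

Let $A=I-B$, with $B$ column stochastic, and let $b=0$. Theorem 3.5 applies whether or not $B$ is irreducible. In the irreducible case with regular inner splittings, each inner period can be computed from its own block.

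LEMMA 4.1. *If $B$ is irreducible and the inner splittings are regular, there is exactly one basic class, and it contains every inner cycle.*

*Proof.* The space $\mathcal N(I-P)=\mathcal N(A)$ is spanned by a positive vector. So $P$ is diagonally similar to a row stochastic matrix with exactly one closed class, which is the only basic class.

Since $\mathbf 1^TA=0$, the vector $\pi^T=\mathbf 1^TF=\mathbf 1^T(G+N)$ is nonnegative and nonzero, and $\pi^TP=\pi^T$. Its support is therefore the closed class. If $v$ lies on an inner cycle, then column $v$ of $H$ is nonzero. So is column $v$ of $G$, and hence $\pi_v>0$. □

For irreducible $B$ and $r\ge2$, the diagonal blocks of $A$ are nonsingular M–matrices [1]. The Block-Jacobi splitting is then regular, and so are the point Jacobi and Gauss-Seidel splittings of its blocks. As observed in [11], these two inner methods do not give a positive diagonal. The next result shows that one transition that is possible in both directions can take its place.

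THEOREM 4.2. *Let $B$ be irreducible and $r\ge2$. Use the Block-Jacobi splitting, regular inner splittings, and counts that are bounded on average. Suppose that block $\ell$ contains states $u<v$ with $B_{uv}B_{vu}>0$. Then Algorithm 1 converges in each of the following cases.*

*(a) Block $\ell$ uses Gauss-Seidel inner iterations.*

*(b) Block $\ell$ uses Jacobi inner iterations, and $q(\ell,i)\ge2$ for infinitely many $i$.*

*Proof.* In case (a), $H_{vv}\ge(F^{-1})_{vu}G_{uv}>0$, so there is an inner cycle of length one. In case (b), $u$ and $v$ form an inner cycle of length two. Apply Lemma 4.1 and Theorem 3.5 (c). □

With a cycle of length three, the variation of the counts can itself cause divergence.

EXAMPLE 2. Let

$$B=\begin{bmatrix}0&1&0&1\\0&0&1&0\\ \frac12&0&0&0\\ \frac12&0&0&0\end{bmatrix}.$$

Use the Block-Jacobi splitting with blocks $\{1,2,3\}$ and $\{4\}$, and Jacobi inner iterations. Then $\mathcal L=\{1\}$, $h_1=3$, and the counts of the second block have no effect.

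If $q(1,i)=1$ for all $i$, the iteration matrix is $B$. It is primitive, since it is irreducible and has cycles of lengths two and three. Every larger fixed count satisfies (15). Thus all fixed counts give convergence.

Now let $q(1,i)=1,2,1,2,\ldots$, with average $3/2=h_1/2$. Direct computation gives

$$x_0=\tfrac13(2,0,1,0)^T,\qquad x_1=\tfrac13(0,1,1,1)^T,\qquad x_2=x_0,$$

so the algorithm does not converge. In particular, hypothesis (3) cannot be replaced by the convergence of the powers of each $T^{(i)}$.

We now prove a converse to Theorem 3.5 (a). The number $\tau$ may be irrational.

THEOREM 4.3. *Let $r\ge2$. Let positive integers $h_1,\ldots,h_r$ and real numbers $\theta_1,\ldots,\theta_r\ge1$ satisfy (5) with $\mathcal L=\{1,\ldots,r\}$ and some $\tau\ge2$. Assume that*

$$\theta_\ell\tau\ge\lceil\tau\rceil,\qquad1\le\ell\le r. \tag{16}$$

*Then there are an irreducible doubly stochastic matrix $B$, a partition into $r$ blocks, and bounded counts with $\sum_{i=1}^mq(\ell,i)=\theta_\ell m+O(1)$, such that the Block-Jacobi method with Jacobi inner iterations has inner periods $h_\ell$ and does not converge.*

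*Proof.* Write $h_\ell=k_\ell\sigma_\ell$, where $\sigma_\ell=\theta_\ell\tau\ge2$ and $k_\ell$ is a positive integer. Block $\ell$ has $h_\ell\ge2$ states. From each state other than the last, the chain moves to the next state of the block. From the last state it moves to the first state of one of the $r$ blocks, each with probability $1/r$. This matrix $B$ is irreducible and doubly stochastic, with zero diagonal. The inner arcs of block $\ell$ form one cycle of length $h_\ell$.

For $j\ge0$ put $t_j=\lfloor j\tau\rfloor$ and $s_{\ell,j}=\lfloor j\sigma_\ell\rfloor$. By (16),

$$2\le t_{j+1}-t_j\le\lceil\tau\rceil\le\lfloor\sigma_\ell\rfloor\le s_{\ell,j+1}-s_{\ell,j}.$$

We can therefore choose positive counts whose partial sums satisfy

$$S_\ell(t_j)=s_{\ell,j},\qquad S_\ell(t_j+1)=s_{\ell,j}+1,\qquad j\ge0. \tag{17}$$

These counts are at most $\lceil\sigma_\ell\rceil$, and $S_\ell(m)=\theta_\ell m+O(1)$.

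Let $\xi_\ell(s)$ be the last entry of block $\ell$ after $s$ inner iterations of that block. Each inner iteration shifts the entries of the block by one place and computes a new first entry. So $\xi_\ell(0),\ldots,\xi_\ell(h_\ell-1)$ are the entries of $x_0^{(\ell)}$ in reverse order, and

$$\xi_\ell(S_\ell(i)+h_\ell)=\frac1r\sum_{p=1}^r\xi_p(S_p(i)),\qquad i\ge0. \tag{18}$$

Choose $x_0\ge0$ so that

$$\xi_\ell(s_{\ell,j})=1,\qquad\xi_\ell(s_{\ell,j}+1)=0 \tag{19}$$

for $0\le j<k_\ell$. This is possible because the arguments are distinct and less than $s_{\ell,k_\ell}=h_\ell$.

We have $s_{\ell,j+k_\ell}=s_{\ell,j}+h_\ell$. Hence, if (19) holds at index $j$ for all blocks, then (17) and (18), with $i=t_j$ and $i=t_j+1$, show that it holds at index $j+k_\ell$ for block $\ell$. By induction, (19) holds for all $j$ and $\ell$. The last entry of each block of $x_i$ is thus $1$ when $i=t_j$ and $0$ when $i=t_j+1$, and $x_i$ has no limit. □

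In particular, take $h_\ell=h\ge2$ and $\theta_\ell=\theta\in[1,h/2]$ for all $\ell$, with $\tau=h/\theta$. Then (16) holds, because $\theta\tau=h$ is an integer and $h\ge\tau$. So divergence occurs at every average up to and including $h/2$, and the bound (15) is sharp.

COROLLARY 4.4. *Fix $r\ge2$, positive integers $h_1,\ldots,h_r$, and real numbers $\theta_1,\ldots,\theta_r\ge3/2$. The following statements are equivalent.*

*(a) The two-stage Block-Jacobi method converges for every irreducible chain partitioned into $r$ blocks, all regular inner splittings with inner periods $h_\ell$, and all counts with $\frac1m\sum_{i=1}^mq(\ell,i)\to\theta_\ell$.*

*(b) The numbers $h_\ell/\theta_\ell$ are not all integer multiples of one real number $\tau\ge2$.*

*Proof.* Statement (b) implies (a) by Lemma 4.1 and Theorem 3.5. If (b) fails, then $\theta_\ell\tau\ge\frac32\tau\ge\tau+1>\lceil\tau\rceil$, and Theorem 4.3 shows that (a) fails. □

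We conclude with the limits of these results. The equivalence in Corollary 4.4 concerns all chains with given inner periods, and a particular chain may converge at a resonant mean. We have not determined which resonant vectors violating (16) admit a divergent example; all such vectors have some $\theta_\ell<3/2$. Overlapping blocks, and basic classes without inner cycles, are not covered.

## REFERENCES

[1] Abraham Berman and Robert J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

[2] Vincent D. Blondel and Alex Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM Journal on Control and Optimization*, 52:2707–2726, 2014.

[3] Rafael Bru, Ludwig Elsner, and Michael Neumann. Convergence of infinite products of matrices and inner-outer iteration schemes. *Electronic Transactions on Numerical Analysis*, 2:183–193, 1994.

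[4] Rafael Bru, Violeta Migallón, José Penadés, and Daniel B. Szyld. Parallel, synchronous and asynchronous two-stage multisplitting methods. *Electronic Transactions on Numerical Analysis*, 3:24–38, 1995.

[5] Rafael Bru, Francisco Pedroche, and Daniel B. Szyld. Additive Schwarz iterations for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 27:445–458, 2005.

[6] Ingrid Daubechies and Jeffrey C. Lagarias. Sets of matrices all infinite products of which converge. *Linear Algebra and its Applications*, 161:227–263, 1992.

[7] Ami Harten. High resolution schemes for hyperbolic conservation laws. *Journal of Computational Physics*, 49:357–393, 1983.

[8] Rafał M. Łochowski. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. *Stochastic Processes and their Applications*, 121:378–393, 2011.

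[9] Boris Lubachevsky and Debasis Mitra. A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. *Journal of the ACM*, 33:130–150, 1986.

[10] Hiroshi Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *Journal of the Faculty of Science, University of Tokyo, Section IA*, 29:401–441, 1982.

[11] Violeta Migallón, José Penadés, and Daniel B. Szyld. Block two-stage methods for singular systems and Markov chains. Report 95-121, Department of Mathematics, Temple University, Philadelphia, December 1995.

[12] Thomas Nowak. Asymptotic consensus without self-confidence. Preprint, arXiv:1301.3784.

[13] Uriel G. Rothblum. Algebraic eigenspaces of nonnegative matrices. *Linear Algebra and its Applications*, 12:281–292, 1975.

[14] Jacob Wolfowitz. Products of indecomposable, aperiodic, stochastic matrices. *Proceedings of the American Mathematical Society*, 14:733–737, 1963.
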